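# Self-Confounding in Adaptive Experiments with Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an adaptive experiment can be confounded by the variables it controls for. Deconfounded Thompson sampling (DTS) uses contexts to adjust its inferences, but ignores the current context when it assigns a treatment. Qin and Russo showed that, on average over the prior, the number of contexts hardly affects its regret. We fix the true parameter instead. DTS can then deploy the wrong arm with probability tending to one, even though rewards are i.i.d. and the prior is centered at the truth. Our main result is that this effect is small enough to be removed at polylogarithmic cost. For a fixed number of arms, inflating the variance inputs of DTS by a power of $\log T$, where $T$ is the horizon, makes its credible regions valid for every context sequence, dimension and delay. With two arms or independent arms, dimension-free regret bounds follow in every period. Some power of $\log T$ is also necessary. The proof rests on a new inequality that transfers moment bounds for low-degree polynomials from nonadaptive experiments to slowly adapting ones.

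## 1 Introduction

An experimenter who worries about nonstationarity is usually advised to control for more variables. In a randomized controlled trial (RCT), assignments do not depend on outcomes, so adjusting for an irrelevant variable creates no bias. Qin and Russo (2022) extend this advice to bandit experiments. Their regret bound for deconfounded Thompson sampling (DTS) depends on the precision that the contexts make attainable, and only logarithmically on their dimension $d$.

Consider a retailer testing a new checkout page. Suppose the new page is better by the same amount for every visitor at every hour. The analyst does not know this and controls for thousands of calendar and visitor features. A Bayesian regret bound says little about this retailer, since it averages over a prior under which all those features matter. Could the controls themselves cause the wrong page to be deployed?

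There is reason to expect either answer. Under general adaptive sampling, the error of a regression estimate can exceed its standard error by a factor of $\sqrt d$. On the other hand, DTS never targets a context. Outcomes affect its design only through a single vector of assignment probabilities.

### 1.1 Overview of the results

**Controls can confound.** We construct a two-arm experiment with i.i.d. rewards in which the estimate of DTS is wrong by at least order $\log d$ posterior standard deviations. With $d=T^{o(1)}$ irrelevant contexts, DTS abandons the better arm and deploys the worse one.

**Polylogarithmic caution is enough.** Let DTS($\gamma$) be DTS with its prior covariance multiplied by $\gamma$ and its noise variance by $\gamma^2$.

> **Theorem (informal version, two arms).** If $\gamma$ is a large enough multiple of $\log^{15}T$, then at every parameter of bounded prior norm, for every context sequence in every dimension, the per-period and post-experiment regret of DTS($\gamma$) are at most $\mathrm{polylog}(T)/\sqrt{\text{attainable precision}}$ with high probability. If $\gamma=o(\log^{1/12}T)$, regret can stay constant while attainable precision is of order $T$.

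### 1.2 Relation to earlier work

**Regression with adaptively collected data.** Self-normalized bounds (Abbasi-Yadkori et al., 2011) widen confidence intervals by the square root of a log-determinant, which can be of order $d\log T$. For general adaptive designs this loss is unavoidable (Khamaru et al., 2021; Lattimore, 2023). The closest positive result we know is that of Lin et al. (2023), who remove the dimension when the controls are i.i.d. and $T$ exceeds order $d^2$. We allow arbitrary contexts and arbitrary $d$, and use the smoothness of Thompson sampling instead.

**Frequentist analysis of Thompson sampling.** Guarantees for linear Thompson sampling inflate the posterior variance by a factor of order $d$ (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Hamidi and Bayati (2020) show that it can fail without inflation. In their first example, the algorithm reacts separately to the noise in each of many coordinates, which DTS does not do. Our counterexample needs a different source of bias, but borrows their last step, in which an uninformative arm freezes the posterior.

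**Stability and modified procedures.** Classical inference is valid when the design converges to a deterministic limit (Lai and Wei, 1982). Variance inflation has this effect on Thompson sampling without contexts (Halder et al., 2025; Yan and Zhong, 2026). Praharaj and Khamaru (2025) and Shen et al. (2026) develop stability for contextual problems. These papers prove asymptotic normality, which we do not, while our designs need not converge. One can also avoid the dimension factor by separating the data used for selection and estimation (Auer, 2002), or by weighting with propensities (Hadad et al., 2021). Our concern is the ordinary posterior, computed from all the data and updated every period.

## 2 Problem formulation with a fixed parameter

**Notation.** Write $[k]=\{1,\dots,k\}$ and $\|v\|_M^2=v^\top Mv$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The letters $K$ and $c$ denote positive universal constants that may change between lines. We take $k,T\ge2$ and set $\ell=\lceil\log_2(2kT)\rceil$.

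**The model.** We use the model of Qin and Russo, except that $\theta=(\theta^{(1)},\dots,\theta^{(k)})\in\mathbb R^{kd}$ is deterministic and the noise need not be Gaussian. Fix contexts $x_1,\dots,x_T$ in the unit ball of $\mathbb R^d$ and a population context $x_{\rm pop}\neq0$. In period $t$ the experimenter selects an arm $I_t$, and observes $R_{t,I_t}$ after a delay of $L\ge1$ periods, where
$$R_{t,i}=\langle\theta^{(i)},x_t\rangle+W_{t,i}.$$
The noise is independent across periods and satisfies $\mathbb Ee^{sW_{t,i}}\le e^{s^2\sigma^2/2}$ for all real $s$.

The population reward of arm $i$ is $r_\theta(i)=\langle\theta^{(i)},x_{\rm pop}\rangle$, and $r_\theta\in\mathbb R^k$ collects these values. Let $I^*$ be a maximizer and let $\Delta(i)=r_\theta(I^*)-r_\theta(i)$.

The experimenter specifies a prior $N(\mu_1,\Sigma_1)$ with $\Sigma_1\succ0$. Let $\phi(x,i)\in\mathbb R^{kd}$ hold $x$ in its $i$th block and zeros elsewhere. Qin and Russo's *attainable precision* is
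$$P_t=\min_{i\in[k]}\Big[\phi(x_{\rm pop},i)^\top\Big(\Sigma_1^{-1}+\sigma^{-2}\sum_{s\le t}\phi(x_s,i)\phi(x_s,i)^\top\Big)^{-1}\phi(x_{\rm pop},i)\Big]^{-1}.$$
It is the posterior precision one would reach by measuring a single arm in all of the first $t$ periods.

**Assumption 1.** $\|\theta-\mu_1\|_{\Sigma_1^{-1}}\le1$ and $\lambda_{\max}(\Sigma_1)\le\sigma^2$.

**Remark 1 (Normalization).** If the two bounds are instead $B$ and $\rho\sigma^2$ with $B,\rho\ge1$, replace $(\Sigma_1,\sigma^2)$ by $(B^2\Sigma_1,B^2\rho\sigma^2)$. This divides $P_t$ by at most $B^2\rho$.

## 3 Deconfounded Thompson sampling with inflated inputs

For $\gamma\ge1$, DTS($\gamma$) computes the exact posterior under the prior $N(\mu_1,\gamma\Sigma_1)$ and Gaussian noise of variance $\gamma^2\sigma^2$. Let $N(m_t,C_t)$ be its posterior for the vector $r_\theta$ given the rewards of periods $1,\dots,t$.

Let $\pi_i(m,C)$ be the probability that coordinate $i$ is the largest in a draw from $N(m,C)$, and put $u(t)=\max(t-L,0)$. In period $t$, the algorithm draws $I_t$ from the propensity vector
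$$p_t=\pi(m_{u(t)},C_{u(t)}).$$
It finally deploys $I_{\rm post}\in\arg\max_i m_{T,i}$. The original algorithm is DTS(1).

## 4 Main results

### 4.1 Warmup: arms chosen in advance

Rescale the problem by setting
$$\vartheta=(\gamma\Sigma_1)^{-1/2}(\theta-\mu_1),\qquad a_{t,i}=\frac{(\gamma\Sigma_1)^{1/2}\phi(x_t,i)}{\gamma\sigma},\qquad w_{t,i}=\frac{W_{t,i}}{\gamma\sigma}.$$
Assumption 1 gives $\|\vartheta\|^2\le1/\gamma$ and $\|a_{t,i}\|^2\le1/\gamma$. Let $A$ have columns $(\gamma\Sigma_1)^{1/2}\phi(x_{\rm pop},i)$, and define
$$V_t=\mathrm{Id}+\sum_{s\le t}a_{s,I_s}a_{s,I_s}^\top,\qquad S_t=\sum_{s\le t}a_{s,I_s}w_{s,I_s}-\vartheta.$$
The Gaussian update formulas become
$$C_t=A^\top V_t^{-1}A,\qquad m_t-r_\theta=A^\top V_t^{-1}S_t.\tag{1}$$

For a fixed arm sequence, $m_t-r_\theta=J_t\zeta$, where $J_t$ is a deterministic matrix and $\zeta=(\vartheta,w_{1,I_1},\dots,w_{T,I_T})$. Multiplying out gives $J_sJ_t^\top=C_t$ for $s\le t$. Hence
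$$J_tJ_t^\top=C_t,\qquad (J_t-J_s)(J_t-J_s)^\top=C_s-C_t.\tag{2}$$
The first identity bounds the error of the posterior mean. The second bounds its movement by the variance that has been resolved. Neither involves $d$. Under DTS, however, $J_t$ depends on the noise, and this argument fails.

### 4.2 Arms chosen by DTS

**Theorem 1 (Dimension-free coverage).** There is a universal $K_0$ such that, if Assumption 1 holds and $\gamma\ge K_0k^4\ell^{15}$, then under DTS($\gamma$), with probability at least $1-1/(2T^2)$,
$$\|m_t-r_\theta\|^2_{C_t^{-1}}\le\frac1k\qquad\text{for all }t\in\{0,\dots,T\}.$$

**Theorem 2 (Regret at a fixed parameter).** Suppose in addition that $k=2$, or that the arms are independent under the prior. With probability at least $1-T^{-2}$,
$$\sum_{i}p_{t,i}\,\Delta(i)\le\frac{Kk\,2^{k/2}\gamma}{\sqrt{P_{u(t)}}}\quad\text{for all }t\in[T],\qquad\text{and}\qquad\Delta(I_{\rm post})\le\frac{K\,2^{k/2}\gamma}{\sqrt{P_T}}.$$

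The proofs are in Appendices A and B.

### 4.3 Discussion

**No dependence on dimension.** The matrix $C_t$ is at most $\gamma^2$ times the uninflated posterior covariance for the same data. So the error is at most $\gamma$ ordinary posterior standard deviations, however large $d$ is.

For comparison, take $x_t=(1,e_t)/\sqrt2$, which gives each period its own effect. Let $\Sigma_1=\mathrm{Id}$, $\sigma=1$, and let $x_{\rm pop}$ be the average context, so that $P_T\ge T$. With ridge penalty $\lambda\ge1$, the self-normalized radius is at least of order $\sqrt{T/\lambda}+\sqrt\lambda$. That approach certifies a rate of $T^{-1/4}$ at best. For fixed $k$, Theorem 2 gives $T^{-1/2}$ up to logarithms.

**Arms cost more than contexts.** The Bayesian bound grows like $\sqrt{k\log k}$ and allows any correlation between arms. At a fixed parameter, neither the exponential factor nor the extra hypothesis in Theorem 2 can be dropped.

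**Proposition 1.** For every $\gamma\ge1$ and even $T$, there are instances satisfying Assumption 1, with $P_T\ge T$, on which DTS($\gamma$) behaves as follows.

1. With $k$ independent arms and $T\le c2^k$, it has $\mathbb E\Delta(I_{\rm post})\ge c/k$.
2. With three correlated arms, it has $\mathbb E\Delta(I_{\rm post})\ge cT^{-1/3}$.

The proof is in Appendix D.

### 4.4 Analysis

Let $\mathcal F_t$ be generated by all the noise variables, including future ones, and by $I_1,\dots,I_t$. The algorithm's random seeds are independent of the noise, so $\mathbb P(I_t=i\mid\mathcal F_{t-1})=p_{t,i}$.

A *design* is an array $q=(q_1,\dots,q_t)$ of probability vectors on $[k]$, with $t\le T$. Under $\mathbb E_q$, the arms are drawn from $q_1,\dots,q_t$ independently of each other and of the noise. Ratios, logarithms and the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ of arrays are entrywise. A function on $[k]^t$ has *degree at most $n$* if it is a sum of functions that each depend on at most $n$ coordinates.

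We measure movement with the dyadic decomposition from the Rademacher–Menshov theorem (see Kashin and Saakyan, 1989). For an integer $b\ge1$, let $b^-$ be $b$ with its lowest nonzero binary digit erased. For an array $y=(y_1,\dots,y_t)$, set $y_0=0$ and
$$(\partial y)_b=y_b-y_{b^-},\qquad\|y\|_*=\|\partial y\|_2.$$
The map $\partial$ is a linear bijection, and $\|y\|_\infty\le\ell\|\partial y\|_\infty$.

**Slow adaptation has little effect on low-degree statistics.** The next result holds for any assignment rule, even one that sees the noise in advance.

**Proposition 2 (Transfer inequality).** Let $I=(I_1,\dots,I_t)$ be drawn with predictable propensities $p$. Let $\Psi:[k]^t\to\mathbb R$ be an $\mathcal F_0$-measurable function of degree at most $n$. Fix a deterministic design $\bar q$ with positive entries and $\eta\in(0,1/4]$. Put
$$\Lambda=\sup\big\{\mathbb E_q\Psi(I)^2:\ \|q/\bar q-1\|_\infty\le\eta\big\}.$$
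Then
$$\mathbb E\Big[\Psi(I)^2\,\mathbb 1\Big\{\|p/\bar q-1\|_*\le\frac{\eta^2}{8\ell}\Big\}\Big]\le2e^{5n\eta}\Lambda.$$

*Proof.* Assume $\Lambda<\infty$. Extend $\Psi$ to complex arrays $q$ with $\sum_iq_{s,i}=1$ for all $s$ by
$$\Psi(q)=\sum_{i_1,\dots,i_t}\Psi(i_1,\dots,i_t)\prod_sq_{s,i_s}.$$
On this affine space, $\Psi$ is a polynomial of degree at most $n$ and is affine in each $q_s$. Define the martingale differences
$$\xi_s=(e_{I_s}-p_s)\,\mathbb 1\{p_s\le(1+\eta)\bar q_s\}.$$
We bound $\Psi(q+\xi)$ first for deterministic real $q$, then for complex $q$, and finally at $q=p$.

*Step 1: real designs.* Fix a design $q$ with $\|q/\bar q-1\|_\infty\le\eta$, and let $\kappa=(1+\eta)/(1-\eta)\le e^{3\eta}$. Draw $I'_s\sim q_s$ independently of everything else, and put $\xi'_s=e_{I'_s}-q_s$.

Replace $\xi_s$ by $\sqrt\kappa\,\xi_s'$ for $s=t,t-1,\dots,1$ in turn. At stage $s$, the expression has the form $\alpha+\langle\beta,\xi_s\rangle$, where $\alpha$ and $\beta$ are determined by $\mathcal F_{s-1}$ and $\xi'_{s+1},\dots,\xi'_t$. Its conditional second moment is
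$$\alpha^2+\mathbb 1\{p_s\le(1+\eta)\bar q_s\}\operatorname{Var}_{p_s}(\beta)\le\alpha^2+\kappa\operatorname{Var}_{q_s}(\beta),$$
because $p_s\le\kappa q_s$ on the indicated event. So no replacement decreases the second moment.

Now expand $\Psi(q+\xi')$ into terms that are multilinear in distinct subsets of the $\xi'_s$. These terms are orthogonal, and each involves at most $n$ periods. Hence
$$\mathbb E\Psi(q+\xi)^2\le\mathbb E\Psi(q+\sqrt\kappa\,\xi')^2\le\kappa^n\,\mathbb E\Psi(q+\xi')^2\le e^{3n\eta}\Lambda.$$

*Step 2: complex designs.* For $z\in\mathbb C^{t\times k}$, let $y=\partial^{-1}z$ and define
$$q(z)_{s,i}=\bar q_{s,i}\Big(1+y_{s,i}-\sum_j\bar q_{s,j}y_{s,j}\Big),\qquad F(z)=\Psi(q(z)+\xi).$$
Then $F$ is a polynomial of degree at most $n$ with coefficients in $L^2$. Let $h=\eta^2/(4\ell)$. Step 1 applies to $q(z)$ whenever $z$ is real and $\|z\|_\infty\le2h/\eta$.

Bernstein's classical lemma says that a polynomial of degree $n$ bounded by $M$ on $[-1,1]$ has modulus at most $M(\eta+\sqrt{1+\eta^2})^n\le Me^{n\eta}$ at the point $\mathrm i\eta$. By duality it also holds for $L^2$-valued polynomials. Applying it to $x\mapsto F(\operatorname{Re}z+x\operatorname{Im}z/\eta)$ gives
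$$\mathbb E|F(z)|^2\le e^{5n\eta}\Lambda\qquad\text{whenever }\|z\|_\infty\le h.$$

*Step 3: the random design.* Write $F(z)=\sum_\nu F_\nu\,(z/h)^\nu$, a sum over multi-indices. Averaging the last display over the torus $|z_{s,i}|=h$ gives $\mathbb E\sum_\nu|F_\nu|^2\le e^{5n\eta}\Lambda$. By Cauchy–Schwarz, simultaneously for all $z$ with $\|z\|_2\le h/2$,
$$|F(z)|^2\le\sum_\nu|F_\nu|^2\prod_{s,i}\big(1-|z_{s,i}/h|^2\big)^{-1}\le\frac43\sum_\nu|F_\nu|^2.$$
On the event in the proposition we may take $z=\partial(p/\bar q-1)$. Then $q(z)=p$ and every indicator in $\xi$ equals one, so $F(z)=\Psi(I)$. ∎

**DTS adapts slowly.** Theorem 1 follows by an induction on time. If the posterior mean has moved little so far, then the propensities are close in $\|\cdot\|_*$ to one of a small number of deterministic designs. Near such a design, a truncated Neumann series turns (1) into a polynomial of degree $O(\ell)$ in the arms. Proposition 2 then transfers the nonadaptive bounds (2) to DTS. This shows that the posterior mean has still moved little one period later. Appendix A gives the details.

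## 5 The failure of DTS under irrelevant controls

Our example adapts Menshov's observation that partial sums correlate logarithmically with the Hilbert transform of their increments (see Kashin and Saakyan, 1989). For odd $n\ge3$, define the $n\times n$ matrix
$$H_{sj}=\frac2n\sum_{l=1}^{(n-1)/2}\sin\Big(\frac{2\pi l}{n}\Big(s-j+\frac12\Big)\Big).$$
It annihilates the all-ones vector $\mathbf 1$. It maps $\mathbf 1^\perp$ isometrically onto itself, since it rotates each pair of Fourier modes. Let $f_1,\dots,f_{n-1}$ be an orthonormal basis of $\mathbf 1^\perp$, and write $\bar v=\langle\mathbf 1,v\rangle/\sqrt n$.

**Example 1 (Irrelevant contexts).** Take $k=2$, $L=1$, $d=3n+1$ and standard Gaussian noise. The contexts are $x_t=e_{\min(t,d)}$, and $x_{\rm pop}=e_d$. In every context, arm 1 has mean 1 and arm 2 has mean 0.

The prior mean equals the true parameter. The prior deviations from it are the following functions of $(\alpha,\beta,\kappa)\sim N(0,\mathrm{Id}/9)$, where $\alpha,\beta\in\mathbb R^n$ and $\kappa\in\mathbb R$.

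| Context | Arm 1 | Arm 2 |
|---|---|---|
| $2s-1$, for $s\in[n]$ | $\alpha_s$ | $\alpha_s$ |
| $2s$, for $s\in[n]$ | $\beta_s$ | $0$ |
| $2n+j$, for $j\in[n-1]$ | $\langle f_j,\beta-H\alpha\rangle$ | $\langle f_j,\beta-H\alpha\rangle$ |
| $3n$ | $\kappa-\bar\beta$ | $\kappa-\bar\beta$ |
| $3n+1$ | $\bar\alpha+\kappa$ | $0$ |

The squares of all entries sum to at most $9\|(\alpha,\beta,\kappa)\|^2$, so $\lambda_{\max}(\Sigma_1)\le1$. Also $P_T\ge T-3n$.

**Remark 2 (Singular priors).** This prior and those in Appendix D are singular. Replacing $\Sigma_1$ by $(1-\delta)\Sigma_1+\delta\,\mathrm{Id}$ gives Assumption 1 and preserves the lower bounds on $P_T$. As $\delta\to0$, the propensities converge for every history, so the law of the data converges in total variation. The conclusions therefore hold for nonsingular priors too.

**Theorem 3 (Self-confounding).** In Example 1, let $T\to\infty$ with $T\ge2d$ and $\gamma^{12}\log T=o(\log^2d)$. With probability tending to one, DTS($\gamma$) plays the worse arm in every period $t\ge d$ and then deploys it.

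For $\gamma=1$, it suffices to take $d$ of order $\exp(\log^{2/3}T)$. With $d$ of order $T$, every $\gamma=o(\log^{1/12}T)$ fails. An RCT analyzed with the same prior estimates the gap to within order $T^{-1/2}$.

The mechanism is as follows. During the first $2n$ periods, the propensity of arm 1 follows the partial sums of the noise $g$ observed in odd periods. Thus $\beta_s$ tends to be measured when those sums are large. The later contexts lead DTS to impute $\beta_s$ from $(Hg)_s$, and it relies on this imputation more where $\beta_s$ was not measured. In those places $(Hg)_s$ tends to be negative, so $\bar\beta$ is underestimated. Context $3n$ passes the error on to the population gap. The proof is in Appendix C.

## 6 Conclusion

### 6.1 Final remarks

At a fixed parameter, controls can bias an adaptive experiment even when assignment ignores the current context. For DTS, the inflation needed to guard against this lies between two powers of $\log T$, in any dimension. The case for using rich controls therefore survives, at a polylogarithmic price.

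### 6.2 Limitations and extensions

**The exponent.** The exponents $1/12$ and $15$ are far apart. Our sufficient value of $\gamma$ settles the order of growth and is too large to serve as a tuning rule.

**Uninflated DTS.** We do not know whether the standardized error of DTS(1) is always polylogarithmic. We also have not proved a version of Theorem 3 with independent arms.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Let $\tau=(2kT)^{-4}$. In this appendix we analyze the algorithm with propensities
$$p_t=\frac{\pi(m_{u(t)},C_{u(t)})+\tau}{1+k\tau}.$$
It can be coupled to agree with DTS($\gamma$) except with probability $Tk\tau$. The same formula at $t=0$ defines a deterministic vector $p_0$.

**Lemma 1 (Smoothness of propensities).** If $0\prec C'\preceq C$, then for each $i$,
$$\Big|\log\frac{\pi_i(m',C')+\tau}{\pi_i(m,C)+\tau}\Big|\le K\ell\Big(\|m'-m\|_{C^{-1}}+\log\frac{\det C}{\det C'}\Big).$$

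*Proof.* Let $X$ be either $G$ or $(G^2-1)/2$, with $G$ standard normal. Splitting at $|X|=K\ell$ shows that $\mathbb E[|X|\mathbb 1_B]\le K\ell(\mathbb P(B)+\tau)$ for every event $B$.

First move the mean linearly from $m$ to $m'$ at covariance $C$. Then choose coordinates in which $C=\mathrm{Id}$ and $C'=\operatorname{diag}(e^{-\lambda_j})$ with $\lambda_j\ge0$, and follow $\operatorname{diag}(e^{-v\lambda_j})$ for $v\in[0,1]$.

Along each path, the derivative of $\pi_i$ is the expectation of the score times the indicator that arm $i$ wins. The two scores have the forms $\|m'-m\|_{C^{-1}}G$ and $-\sum_j\lambda_j(G_j^2-1)/2$. Divide by $\pi_i+\tau$ and integrate. ∎

The induction controls
$$Q_t=\|m_t-r_\theta\|^2_{C_t^{-1}}+\sum_{b\in[T]:\,u(b)\le t}\|m_{u(b)}-m_{u(b^-)}\|^2_{C_{u(b^-)}^{-1}}.$$
The intervals $(b^-,b]$ have at most $\ell$ distinct lengths, and those of equal length are disjoint. Also $C_t$ is decreasing and $C_T\succeq C_0/(1+T)$. Therefore, for every arm sequence,
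$$\sum_{b\in[T]}\log\frac{\det C_{u(b^-)}}{\det C_{u(b)}}\le k\ell^2.\tag{3}$$

We use the parameters
$$D=K_1\ell,\qquad\eta=\frac1D,\qquad\delta=\frac{\eta^2}{8\ell},\qquad\varepsilon=\frac{c_1\delta^2}{k\ell^2},\qquad N=K_2k^4\ell^{13}.$$
The universal constant $c_1\le1$ is chosen first, then the integers $K_1\ge2$ and $K_2$, and finally $K_0$. In particular, we may assume $\gamma\ge N$ and $Q_0\le\|\vartheta\|^2\le\varepsilon$.

We will show that, for each $t\in[T]$,
$$\mathbb P(Q_{t-1}\le\varepsilon<Q_t)\le4e^{-N}.\tag{4}$$
Since $\varepsilon\le1/k$ and $4Te^{-N}+Tk\tau\le1/(2T^2)$, this proves the theorem. Fix $t$, and write $p=(p_1,\dots,p_t)$.

### A.2 A small family of reference designs

**Lemma 2.** There is a deterministic family of at most $e^N$ positive designs such that, whenever $Q_{t-1}\le\varepsilon$, some member $\bar q$ satisfies $\|p/\bar q-1\|_*\le\delta$.

*Proof.* Every $b\le t$ has $u(b)\le t-1$. So Lemma 1 and (3) give a decomposition $\partial\log(p/p_0)=z'+z''$ with
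$$\|z'\|_2\le K\ell\sqrt{k\varepsilon}\le\delta/8,\qquad\|z''\|_1\le R:=Kk^2\ell^3.$$
The first bound fixes $c_1$.

By Maurey's lemma (Pisier, 1981), a vector of $\ell_1$ norm at most $R$ is within Euclidean distance $R/\sqrt j$ of an average of $j$ vectors, each zero or $\pm R$ times a basis vector. Take $j=\lceil(8R/\delta)^2\rceil$. There are at most $(2kT+1)^j\le e^N$ such averages if $K_2$ is large enough, and $\partial\log(p/p_0)$ is within $\delta/4$ of one of them.

For each average, select one positive design $\bar q$ with $\partial\log(\bar q/p_0)$ within $\delta/4$ of it, if there is any. Some selected design then has $\|\log(p/\bar q)\|_*\le\delta/2$. This implies $\|\log(p/\bar q)\|_\infty\le\log2$, and the exponential function is 2-Lipschitz on that range. ∎

### A.3 A polynomial approximation of the posterior

Fix $\bar q$ in the family. For $0\le b\le t$, define
$$\bar V_b=\mathrm{Id}+\sum_{s\le b}\sum_i\bar q_{s,i}a_{s,i}a_{s,i}^\top,\qquad\bar C_b=A^\top\bar V_b^{-1}A,\qquad M_b=\mathrm{Id}-\bar V_b^{-1/2}V_b\bar V_b^{-1/2}.$$
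Let $\mathcal G$ be the event that $\|M_b\|\le1/2$ in operator norm for all $b\le t$.

**Lemma 3.** For arms drawn with any predictable propensities $p$,
$$\mathbb P\big(\mathcal G^c,\ \|p/\bar q-1\|_\infty\le1/4\big)\le2kT^2e^{-\gamma/70}\le(2T)^{-4ND}.$$

*Proof.* Fix $b$ and let $U_{s,i}=\bar V_b^{-1/2}a_{s,i}a_{s,i}^\top\bar V_b^{-1/2}$. For $s\le b$, consider the martingale differences
$$X_s=\Big(U_{s,I_s}-\sum_ip_{s,i}U_{s,i}\Big)\mathbb 1\{p_s\le2\bar q_s\}.$$
They act on a fixed subspace of dimension at most $kT$. They satisfy $\|X_s\|\le1/\gamma$ and $\sum_s\mathbb E[X_s^2\mid\mathcal F_{s-1}]\preceq(2/\gamma)\mathrm{Id}$.

For symmetric martingale differences in this dimension, with norms at most $R$ and total conditional variance of norm at most $v$, the matrix Freedman inequality (Tropp, 2011) states that
$$\mathbb P\Big(\Big\|\sum_sX_s\Big\|\ge x\Big)\le2kT\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$
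At $x=1/4$, this is at most $2kTe^{-\gamma/70}$. If $\|p/\bar q-1\|_\infty\le1/4$, then $\|M_b\|\le\|\sum_sX_s\|+1/4$. A union bound over $b$ gives the first inequality. The second holds for large $K_0$, since $ND\ell=K_1K_2k^4\ell^{15}$. ∎

Truncate the Neumann series for $V_b^{-1}$ in (1):
$$\tilde m_b=r_\theta+A^\top\bar V_b^{-1/2}\Big(\sum_{j=0}^{D-1}M_b^j\Big)\bar V_b^{-1/2}S_b.$$
Define $\tilde Q$ as $Q_t$ with $(\tilde m,\bar C)$ in place of $(m,C)$. Given the noise, $M_b$ and $S_b$ have degree at most one in the arms. So $\tilde Q$ has degree at most $2D$.

Let $Y=1+\sum_{s,i}|w_{s,i}|$, which bounds every $\|S_b\|$, and let $\mathcal E=2^{2-D}\sqrt{T+1}\,Y$. The matrix $\bar C_b^{-1/2}A^\top\bar V_b^{-1/2}$ has operator norm one, and $\bar C_s^{-1}\preceq\bar C_b^{-1}$ for $s\le b$. Hence on $\mathcal G$, for $s\le b\le t$,
$$\|\tilde m_b-m_b\|_{\bar C_s^{-1}}\le2^{1-D}Y,\qquad\tfrac12\bar C_b^{-1}\preceq C_b^{-1}\preceq2\bar C_b^{-1}.$$
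Since $Q_t$ has at most $T+1$ terms, the triangle inequality gives
$$\tilde Q^{1/2}\le\sqrt2\,Q_t^{1/2}+\mathcal E,\qquad Q_t^{1/2}\le\sqrt2\,(\tilde Q^{1/2}+\mathcal E)\qquad\text{on }\mathcal G.\tag{5}$$
We always have $\|M_b\|\le T$, so we always have
$$\tilde Q^{1/2}\le2\sqrt{T+1}\,T^DY\le(2T)^D\mathcal E.\tag{6}$$

### A.4 Moments under nonadaptive designs

Let $\omega=e^{-3}\sqrt{\varepsilon/8}$. Sub-Gaussian moment bounds and $\gamma\ge N$ give $\|Y\|_{L^{4N}}\le KkT$. We can therefore fix $K_1$ so that
$$\|\mathcal E\|_{L^{4N}}\le KkT^{3/2}2^{-D}\le\omega/3.\tag{7}$$

For a fixed arm sequence, $Q_t=\|J\zeta\|^2$ for a deterministic matrix $J$. By (2), (3) and $1-x\le-\log x$,
$$\|J\|_F^2\le k+\sum_b\operatorname{tr}\Big(C_{u(b^-)}^{-1}\big(C_{u(b^-)}-C_{u(b)}\big)\Big)\le2k\ell^2.$$
Each row $v$ of $J$ satisfies
$$\|\langle v,\zeta\rangle\|_{L^{4N}}\le\|v\|\big(\gamma^{-1/2}+K\sqrt N/\gamma\big)\le K\|v\|\gamma^{-1/2}.$$
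Minkowski's inequality gives $\|Q_t\|_{L^{2N}}\le Kk\ell^2/\gamma$. Since $k\ell^2/\varepsilon$ is of order $k^2\ell^{10}$, this is at most $\omega^2/18$ for large $K_0$.

Now let $q$ be a deterministic design with $\|q/\bar q-1\|_\infty\le\eta$. Under $\mathbb E_q$ the arms are independent of the noise. So the last bound still holds, and $\mathcal G$ is independent of $\mathcal E$. By (5)–(7) and Lemma 3,
$$\big(\mathbb E_q\tilde Q^{2N}\big)^{1/(4N)}\le\frac\omega3+\frac\omega3+(2T)^D\,\frac\omega3\,\mathbb P_q(\mathcal G^c)^{1/(4N)}\le\omega.\tag{8}$$

### A.5 Completing the proof

Return to the adaptive experiment, and let $\mathcal A=\{\|p/\bar q-1\|_*\le\delta\}$. Apply Proposition 2 to $\Psi=\tilde Q^N$, which has degree at most $2ND$. With (8) and Markov's inequality,
$$\mathbb P(\mathcal A,\ \tilde Q>\varepsilon/8)\le2e^{10N}\Big(\frac{8\omega^2}{\varepsilon}\Big)^{2N}=2e^{-2N}.$$
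Lemma 3 gives $\mathbb P(\mathcal A\cap\mathcal G^c)\le e^{-2N}$, and (7) gives $\mathbb P(\mathcal E^2>\varepsilon/8)\le e^{-2N}$.

On $\mathcal A$, and outside these three events, (5) yields $Q_t\le\varepsilon$. Thus $\mathbb P(\mathcal A,\ Q_t>\varepsilon)\le4e^{-2N}$. Summing over the designs of Lemma 2 proves (4). ∎

## Appendix B. Proof of Theorem 2

We use Qin and Russo's inequality for optionally sampled matrices (their Proposition 5). Let $U_s$ be deterministic positive semidefinite $j\times j$ matrices of norm at most one, and let $Z_s\in\{0,1\}$ be adapted. Then, with probability at least $1-\delta$, for all $t$,
$$\sum_{s\le t}Z_sU_s\succeq(3-e)\sum_{s\le t}\mathbb P(Z_s=1\mid\mathcal F_{s-1})\,U_s-\log(j/\delta)\,\mathrm{Id}.$$

For each arm $i$, apply this with $Z_s=\mathbb 1\{I_s=i\}$, $U_s=\gamma a_{s,i}a_{s,i}^\top$ and $\delta=1/(2kT^2)$. These matrices act on a subspace of dimension at most $T$, and $\log(2kT^3)/\gamma\le3/4$. So, with probability at least $1-1/(2T^2)$,
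$$V_t\succeq\frac14\Big(\mathrm{Id}+\sum_{s\le t}p_{s,i}a_{s,i}a_{s,i}^\top\Big)\qquad\text{for all }t,i.$$

Work on this event and the event of Theorem 1. Fix $t\in\{0,\dots,T\}$. Let $s_i=(C_t)_{ii}^{1/2}$ and $g=\gamma/\sqrt{P_t}$. Inflation divides attainable precision by at most $\gamma^2$. Hence
$$s_i\le2g\,\big(\min_{j\le t}p_{j,i}\big)^{-1/2},\tag{9}$$
where an empty minimum is one. The propensities in (9) are computed from posteriors $N(m_v,C_v)$ with $v\le t$, and these satisfy $C_v\succeq C_t$.

**Independent arms.** Here $C_v$ is diagonal. By Theorem 1 and Cauchy–Schwarz, the standardized errors $\epsilon_j=|m_{v,j}-r_\theta(j)|/(C_v)_{jj}^{1/2}$ sum to at most one.

Fix $i$ and let $z=\Delta(i)/s_i$. Arm $i$ wins a draw from $N(m_v,C_v)$ if its sample exceeds $r_\theta(I^*)$ and every other sample is below its own true value. Since $\Phi(-x)\ge e^{-2x}/2$ on $[0,1]$, this has probability at least
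$$\Phi(-z-1)\prod_{j\ne i}\Phi(-\epsilon_j)\ge e^{-2}2^{1-k}\Phi(-z-1).$$
So (9) gives
$$s_i\le K2^{k/2}g\,\Phi(-z-1)^{-1/2},\qquad s_{I^*}\le K2^{k/2}g.\tag{10}$$

Arm $i\neq I^*$ wins a draw from $N(m_t,C_t)$ only if its sample is at least $0.9\Delta(i)$ above its true value, or the sample of $I^*$ is at least $0.1\Delta(i)$ below its true value. Therefore
$$\pi_i(m_t,C_t)\Delta(i)\le s_iz\,\Phi(1-0.9z)+\Delta(i)\,\Phi\big(1-0.1\Delta(i)/s_{I^*}\big)\le K2^{k/2}g.$$
The last step uses (10) and the boundedness of $z\Phi(1-0.9z)\Phi(-z-1)^{-1/2}$ on $[0,\infty)$. Summing over $i$ gives the within-experiment bound.

Finally take $t=T$ and $i=I_{\rm post}$. Theorem 1 gives $\Delta(i)\le s_i+s_{I^*}$. So either $\Delta(i)\le2s_{I^*}$ or $z\le2$, and (10) finishes both cases.

**Two arms.** Let $s\le s_1+s_2$ be the standard deviation of the difference between the arms under $N(m_t,C_t)$, and let $z$ be the true gap divided by $s$. At each time $v\le t$, the estimated gap is within one posterior standard deviation of the truth. So both arms have had propensity at least $\Phi(-z-1)$, and (9) gives $s\le4g\,\Phi(-z-1)^{-1/2}$.

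The expected regret of a draw from $N(m_t,C_t)$ is then at most $sz\Phi(1-z)\le Kg$. If the worse arm is deployed, then $z\le1$ at $t=T$, so its regret is at most $Kg$. ∎

## Appendix C. Proof of Theorem 3

Only one reward is seen per period, so we may give both arms the same noise. Write $g_s$, $g'_s$ and $g'''$ for the noise in periods $2s-1$, $2s$ and $3n$. Let $g''\in\mathbf 1^\perp$ have the noise of period $2n+j$ as its coordinate along $f_j$.

The prior is centered at the truth, so each reward minus its prior mean is pure noise. Put $\lambda=9\gamma$. The posterior density of $(\alpha,\beta,\kappa)$ is proportional to $\exp(-\mathcal L/(2\gamma^2))$, where $\mathcal L$ is $\lambda\|(\alpha,\beta,\kappa)\|^2$ plus the residual sum of squares. The population gap is modeled as $1+\bar\alpha+\kappa$. All $O_P(1)$ terms below are uniform in $n$ and $\gamma$.

**The first $2n$ periods.** Let $Z_s=\mathbb 1\{I_{2s}=1\}$. In this phase, observations of $\beta$ say nothing about the gap. So, given all the noise, the $Z_s$ are independent Bernoulli variables with means $\Phi(z_s)$, where
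$$z_s=\frac1{v_s}\Big(1+\frac{g_1+\dots+g_s}{(\lambda+1)\sqrt n}\Big).$$
The posterior variances $v_s^2$ are deterministic and lie in $[\gamma/9,2\gamma/9]$. In particular, $(Z,g)$ is independent of $(g',g'',g''')$.

We claim that $Y=n^{-1/2}\sum_sZ_s(Hg)_s$ satisfies
$$Y\ge c\,\chi\,\gamma^{-3/2}\log n-O_P(1),\qquad\text{where }\chi=\min_s\varphi(z_s).\tag{11}$$
By Kolmogorov's maximal inequality, $1/\chi=O_P(1)$.

To prove the claim, let $F(g)=n^{-1/2}H^\top(\Phi(z_s))_{s\in[n]}$. Given $g$, the difference $Y-\langle F,g\rangle$ has mean zero and variance at most $\|g\|^2/n$, so it is $O_P(1)$. Gaussian integration by parts (Nualart, 2006, Proposition 1.3.1) gives
$$\mathbb E\big(\langle F,g\rangle-\operatorname{div}F\big)^2\le\mathbb E\|F\|^2+\mathbb E\|\nabla F\|_F^2\le2.$$
Here we used $\|H\|\le1$ and $|\partial z_s/\partial g_j|\le n^{-1/2}$. Thus $Y=\operatorname{div}F+O_P(1)$. Direct computation gives
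$$\operatorname{div}F=\frac1{(\lambda+1)n}\sum_s\frac{\varphi(z_s)}{v_s}\sum_{j\le s}H_{sj},\qquad\sum_{j\le s}H_{sj}=\frac2n\sum_{l=1}^{(n-1)/2}\frac{\sin^2(\pi ls/n)}{\sin(\pi l/n)}.$$
The last expression is nonnegative. Its average over $s\in[n]$ is $n^{-1}\sum_l1/\sin(\pi l/n)\ge\pi^{-1}\log(n/2)$. This proves (11).

**The next $n-1$ periods.** Let $\Pi$ be the projection onto $\mathbf 1^\perp$. After period $3n-1$,
$$\mathcal L=\lambda\|(\alpha,\beta,\kappa)\|^2+\|\alpha-g\|^2+\sum_sZ_s(\beta_s-g'_s)^2+\|\Pi\beta-H\alpha-g''\|^2.$$
Since $H\mathbf 1=0$, the variable $\bar\alpha$ separates from the others. Its posterior mean is $\bar g/(\lambda+1)=O_P(1)$.

Let $\rho=(\lambda+1)/(\lambda+2)$. After minimizing over $\alpha$, the terms that involve $\beta$ are
$$\lambda\|\beta\|^2+\sum_sZ_s(\beta_s-g'_s)^2+\rho\,\Big\|\Pi\beta-g''-\frac{Hg}{\lambda+1}\Big\|^2.$$
Write $b$ for the posterior mean of $\bar\beta$, and let $N_s=\lambda+\rho+Z_s$. The first-order conditions for the posterior mean $\hat\beta$ are
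$$N_s\hat\beta_s=Z_sg'_s+\rho\Big(\frac b{\sqrt n}+g''_s+\frac{(Hg)_s}{\lambda+1}\Big).$$
Divide by $N_s\sqrt n$ and sum over $s$. Since $1/N_s$ is affine in $Z_s$ and $\sum_s(Hg)_s=0$, we get
$$b\Big(1-\frac\rho n\sum_s\frac1{N_s}\Big)=\frac1{\sqrt n}\sum_s\frac{Z_sg'_s+\rho g''_s}{N_s}-\frac{\rho\,Y}{(\lambda+1)(\lambda+\rho)(\lambda+\rho+1)}.$$
The bracket on the left lies in $[8/9,1]$. The first sum on the right is $O_P(1)$, because $Z$ is independent of $(g',g'')$. By (11),
$$b\le O_P(1)-c\,\chi\,\gamma^{-9/2}\log n.$$

**The remaining periods.** Before period $3n$, the posterior variance of $\bar\beta$ is $\gamma^2h$ for some $h\in[0,1/\lambda]$, and $\kappa$ is independent of the other variables. The observation in period $3n$ leaves $\bar\alpha$ unaffected and moves the posterior mean of $\kappa$ to
$$\frac{\lambda^{-1}}{\lambda^{-1}+h+1}\,(g'''+b).$$
So the posterior mean of the gap is at most $O_P(1)-c\chi\gamma^{-11/2}\log n$, and its posterior standard deviation is at most $\sqrt\gamma$.

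By hypothesis, $\gamma^{-6}\log n/\sqrt{\log T}\to\infty$. With probability tending to one, the posterior mean of the gap is therefore more than $2\sqrt{\log T}$ standard deviations below zero. Arm 1 then has propensity at most $T^{-2}$.

In the last context, playing arm 2 does not change the posterior. Hence, with conditional probability at least $1-1/T$, arm 1 is never played again and arm 2 is deployed. ∎

## Appendix D. Proof of Proposition 1

Take $d=2$, $L=1$, $\mu_1=0$, standard Gaussian noise and $x_{\rm pop}=(1/2,1/2)$. The context is $e_1$ in the first half of the experiment and $e_2$ in the second, so $P_T\ge T$.

Under the prior, $\theta^{(1)}_1$ has variance $\epsilon^2$ and is independent of the rest. The only other uncertain coordinates are $\theta^{(j)}_2$ for $j\ge2$. In truth, $\theta^{(1)}_1=\pm\epsilon$ and all other coordinates vanish.

Let $N$ count the plays of arm 1 in the first half. Only these plays distinguish the two signs. If the two laws of the data are within $1/2$ in total variation, then under one of the signs $\mathbb E\Delta(I_{\rm post})\ge\epsilon/8$.

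**Independent arms.** Let the $\theta^{(j)}_2$, $j\ge2$, be independent with prior variance one, and take $\epsilon=1/k$. In the first half, until arm 1 is played, its propensity is
$$\mathbb E\,\Phi(G/k)^{k-1}\le2^{1-k}\,\mathbb Ee^{|G|},$$
where $G$ is standard normal. If $T\le c2^k$, the total variation distance is at most $\mathbb P(N>0)\le1/2$.

**Three correlated arms.** Let $\theta^{(2)}_2=-\theta^{(3)}_2$ have prior variance $1/2$. In the first half, arm 1 is played only if the sample $\tilde\theta$ of $\theta_1^{(1)}$ exceeds $\sqrt{\gamma/2}\,|G|$, with $G$ an independent standard normal. This has probability at most $K\,\mathbb E|\tilde\theta|/\sqrt\gamma$.

The posterior standard deviation of $\theta_1^{(1)}$ is at most $\sqrt\gamma\,\epsilon$. Its posterior mean has absolute value at most $\epsilon+\epsilon^2|S|$, where $S$ is the sum of the noise in the plays of arm 1 so far. Since $\mathbb ES^2\le\mathbb EN$,
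$$\mathbb EN\le KT\big(\epsilon+\epsilon^2\sqrt{\mathbb EN}\big).$$
Take $\epsilon=cT^{-1/3}$. Then $y=\epsilon^2\,\mathbb EN$ satisfies $y\le Kc^3(1+\sqrt y)$, so $y\le1/4$ for small $c$. The Kullback–Leibler divergence between the two laws is $2y$, and Pinsker's inequality bounds their total variation distance by $1/2$. ∎
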